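\documentclass{article}
\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\PR}{\mathit{PR}}
\newcommand{\inn}{\operatorname{in}}
\newcommand{\out}{\operatorname{out}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\pw}[2]{\langle #1\rangle^{#2}}

\title{PageRank for Edges: Three Axioms Determine It\\ up to Its Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Edge centrality measures assign a non-negative score to each edge of a network.
Kucharczuk, W\k{a}s and Skibski characterized one of them, Edge PageRank, by six axioms on directed multigraphs with node weights.
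We show that, in the same model, three of these axioms already determine the formula.
If a measure satisfies Edge Multiplication, Edge Swap and Node Redirect, then on every graph it is a multiple of Edge PageRank, where the multiplier and the decay factor may depend on the graph.
We also describe exactly which dependence is possible, and so classify all measures that satisfy the three axioms.
On graphs with no sinks and total weight one, both parameters must be constant.
The six-axiom theorem follows as a corollary, and none of our three axioms can be omitted, even if the other five are assumed.
\end{abstract}

\section{Introduction}

In many networks the objects to be evaluated are connections: hyperlinks, citations or flights.
Edge centrality measures serve this purpose.
Well-known examples are \emph{Edge Betweenness}~\cite{GN} and \emph{Edge PageRank}~\cite{CCMR}, the edge counterpart of PageRank~\cite{PBMW}.

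An axiomatic characterization helps to choose among such measures, because it lists the commitments that come with each choice~\cite{BV}.
For edges, the first characterization is due to Kucharczuk, W\k{a}s and Skibski~\cite{KWS}, who built on a theorem for nodes~\cite{WS23}.
They proved that Edge PageRank is the only measure that satisfies \emph{Node Deletion}, \emph{Edge Deletion}, \emph{Edge Multiplication}, \emph{Edge Swap}, \emph{Node Redirect} and \emph{Baseline}.

The two deletion axioms say that a score ignores certain parts of the network, and Baseline fixes the unit.
These are real restrictions.
For instance, Edge PageRank rescaled to sum to one violates both Edge Deletion and Baseline.
Yet the known proof relies on them throughout: it attaches edges of known centrality to a graph and then deletes everything outside one neighborhood.
It is therefore natural to ask which measures appear when all three axioms are given up.

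We show that no new formula appears.
Edge Multiplication, Edge Swap and Node Redirect imply that on each graph the measure equals $c\cdot\PR^a$ for some $c\ge0$ and $a\in[0,1)$ (Theorem~\ref{thm:main}).
Thus the only role of the other three axioms is to make $a$ independent of the graph and to set $c=1$ (Corollary~\ref{cor:local}).
We then determine all the ways in which $a$ and $c$ can vary (Theorem~\ref{thm:class}).
This yields an exact three-axiom characterization of the multiples of Edge PageRank on graphs with no sinks and total weight one (Corollary~\ref{cor:sinkless}).
With two further axioms, it also characterizes normalized Edge PageRank on all graphs (Corollary~\ref{cor:norm}).

The difficulty is that nothing can be added to a graph or removed from it, so every auxiliary edge has to be carved out of the graph itself.
Moreover, the operations from our axioms do not connect all graphs, and which graphs they connect depends on the unknown decay factor.
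We resolve this circularity with a fixed-point argument.

\section{Preliminaries}

We use the model of~\cite{KWS}.
A \emph{graph} $G=(V,E,\phi,b)$ has finite sets of nodes $V$ and edges $E$, a function $\phi:E\to V\times V$ that gives the \emph{start} and the \emph{end} of each edge, and node weights $b:V\to\mathbb R_{\ge0}$.
Loops and parallel edges are allowed, and we disregard graphs with no edges.
We write $e:(u,v)$ if $\phi(e)=(u,v)$.
The sets of edges entering and leaving $v$ are $E^-_v$ and $E^+_v$, and $\deg^+_v=|E^+_v|$.
The disjoint union of graphs is denoted by $G+G'$.

A \emph{sink} is a node with no outgoing edges.
A \emph{trap} is a node whose only outgoing edge is a loop.
Sinks and traps are called \emph{terminals}.
Distinct nodes $u,w$ are \emph{out-twins} if some bijection $\psi:E^+_w\to E^+_u$ preserves the ends of edges.
In particular, any two sinks are out-twins.

We use the following operations.
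\begin{itemize}
\item A \emph{merge} of $u$ into its out-twin $w$ deletes $u$ and $E^+_u$, moves the ends of the remaining edges of $E^-_u$ to $w$, and adds $b(u)$ to $b(w)$.
The result is denoted by $R_{u\to w}(G)$.
The inverse of a merge is a \emph{split}.
\item A \emph{collapse} applies to a node whose outgoing edges all have the same end, and deletes all of these edges but one.
Its inverse is a \emph{multiplication}.
\item A \emph{swap} of two edges exchanges their ends.
\end{itemize}
One kind of split will be used often.
Let $A\subseteq E^-_w$ contain no loops and let $0\le x\le b(w)$.
To \emph{detach} $A$ from $w$ with weight $x$, we create a node $u$, transfer weight $x$ and the edges of $A$ from $w$ to $u$, and give $u$ a copy of each outgoing edge of $w$, with the same end.

Let $W=W(G)$ be the total weight of non-sinks and $S=S(G)$ the total weight of sinks.
The \emph{type} of $G$ consists of $W$, $S$ and the answers to three questions: whether $G$ has a sink, whether some edge enters a sink, and whether some edge enters a non-sink.
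All our operations preserve the type.
A type is \emph{mixed} if $W>0$ and both kinds of edges are present.

A \emph{chain} is a path $e_0,\dots,e_k$, $k\ge0$, whose edges start at nodes $u_0,\dots,u_k$ of out-degree one, such that $E^-_{u_0}=\emptyset$, and $E^-_{u_i}=\{e_{i-1}\}$ and $b(u_i)=0$ for $i\ge1$.
Its \emph{weight} is $b(u_0)$ and its \emph{end} is the end of $e_k$.
A chain with one edge is a \emph{source edge}.
Distinct chains with the same number of edges are edge-disjoint, and if they also have the same end, we call them \emph{parallel}.
Parallel chains can be merged into one chain, node by node, beginning with the starts of their last edges.
The reverse sequence of splits \emph{divides} a chain into parallel chains with the same total weight.

\subsection{Edge PageRank}

An \emph{(edge) centrality measure} $F$ assigns a number $F_e(G)\ge0$ to each edge $e$ of each graph $G$.
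We write $F(G)$ for the vector of these numbers, and $\inn_v$ and $\out_v$ for its sums over $E^-_v$ and $E^+_v$.
We say that a pair $(a,c)\in\mathbb R_{\ge0}^2$ \emph{fits} $G$ if
\begin{equation}\label{eq:fit}
\deg^+_u\cdot F_e(G)=a\cdot\inn_u+c\cdot b(u)\qquad\text{for every edge } e:(u,v).
\end{equation}
For a \emph{decay factor} $a\in[0,1)$, \emph{Edge PageRank} $\PR^a$ is the unique solution of~\eqref{eq:fit} with $c=1$.
Hence, for $a<1$, the pair $(a,c)$ fits $G$ if and only if $F(G)=c\cdot\PR^a(G)$.
Note that the definition of fitting also allows $a\ge1$.

Iterating~\eqref{eq:fit} gives
\begin{equation}\label{eq:walk}
\PR^a_e(G)=\sum_{k\ge0}a^k m_k(e),\qquad\text{where}\quad\sum_{e\in E}m_k(e)\le W.
\end{equation}
Here $0^0=1$, and $m_k(e)$ is a sum over all walks that have $k+1$ edges and finish with $e$.
Each walk contributes the weight of its first node divided by the product of the out-degrees of the starts of its edges.

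By a \emph{distribution} we mean a probability distribution $p$ on $\{0,1,\dots\}\cup\{\infty\}$.
We let $\delta_k$ be the point mass at $k$, and we put
\[
\Phi_a(p)=\sum_{k<\infty}p_ka^k .
\]
If $W>0$, the \emph{exit distribution} of $G$ is given by $p_k=\frac1W\sum m_k(e)$, where the sum is over edges entering sinks, and the remaining mass is placed at $\infty$.
Thus $p_k$ is the probability that a random walk, started at a non-sink drawn in proportion to its weight, enters a sink with its $(k+1)$-st edge.
If $W=0$, the exit distribution is $\delta_\infty$.
We write $\Phi_a(G)$ for $\Phi_a$ of the exit distribution.
By~\eqref{eq:walk}, $W\cdot\Phi_a(G)$ is the total $\PR^a$ of the edges entering sinks.

\section{Axioms}

We assume the following axioms from~\cite{KWS}, and refer to them as \emph{the three axioms}.
\begin{itemize}
\item \textbf{Edge Multiplication:}
Collapsing $d$ parallel edges multiplies the centrality of the retained edge by $d$ and leaves the centralities of the other remaining edges unchanged.
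\item \textbf{Edge Swap:}
Swapping two edges of equal centrality changes no centrality.
\item \textbf{Node Redirect:}
For all out-twins $u,w$ and every end-preserving bijection $\psi:E^+_w\to E^+_u$, we have $F_e(R_{u\to w}(G))=F_e(G)+F_{\psi(e)}(G)$ for $e\in E^+_w$, and $F_e(R_{u\to w}(G))=F_e(G)$ for the other remaining edges.
\end{itemize}

\begin{theorem}\label{thm:main}
If an edge centrality measure $F$ satisfies Edge Multiplication, Edge Swap and Node Redirect, then for every graph $G$ there exist $a\in[0,1)$ and $c\ge0$, possibly depending on $G$, such that $F(G)=c\cdot\PR^a(G)$.
\end{theorem}

In particular, unless $F$ vanishes on a graph, it ranks its edges exactly as Edge PageRank does for some decay factor.
No continuity, positivity or anonymity is assumed.

The characterization in~\cite{KWS} has three more axioms.
\emph{Node Deletion} says that deleting an isolated node changes no centrality.
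\emph{Edge Deletion} says that deleting an edge that starts at $u$ does not affect edges whose start is different from $u$ and unreachable from $u$.
\emph{Baseline} says that a source edge whose end has no other incident edge has centrality equal to its weight.
The two deletion axioms imply \emph{Locality}, that is, $F_e(G+G')=F_e(G)$ for every edge $e$ of $G$: delete the edges of $G'$ and then its nodes.
We will use the fact that $\PR^a$ satisfies all six axioms for every $a\in[0,1)$~\cite[Lemma~2]{KWS}.

\begin{corollary}\label{cor:local}
A measure $F$ satisfies the three axioms and Locality if and only if $F=c\cdot\PR^a$ for constants $a\in[0,1)$ and $c\ge0$.
Adding Baseline forces $c=1$, which gives Theorem~1 of~\cite{KWS}.
\end{corollary}

\begin{proof}
Every measure $c\cdot\PR^a$ satisfies these four axioms.
Conversely, let $P$ consist of a two-edge chain of weight $1$ that ends at a sink of weight $0$.
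By Theorem~\ref{thm:main}, $F(P)=(c,ca)$ for some $a\in[0,1)$ and $c\ge0$.
These values do not depend on the names of nodes and edges (Proposition~\ref{prop:basic}a below).
For any $G$, Theorem~\ref{thm:main} gives $F(G+P)=c'\cdot\PR^{a'}(G+P)$.
Locality applied to $P$ yields $c'=c$ and $c'a'=ca$.
Locality applied to $G$ then yields $F(G)=c\cdot\PR^a(G)$.
\end{proof}

\section{Proof of Uniqueness}\label{sec:proof}

Throughout this section, $F$ satisfies the three axioms.
The proof of Theorem~\ref{thm:main} is organized as follows.
\begin{itemize}
\item We collect basic properties of $F$ (Proposition~\ref{prop:basic}).
\item We show that every graph made of chains and terminals is fitted by some pair $(a,c)$, possibly with $a\ge1$ (Lemmas~\ref{lem:trap} and~\ref{lem:chain}).
\item For a given $a<1$, we reduce an arbitrary graph to a canonical graph $K_t$, where $t=\Phi_a(G)$ (Lemmas~\ref{lem:normal} and~\ref{lem:reduce}).
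\item We exclude $a\ge1$ (Lemma~\ref{lem:less}). We then find a decay factor $a$ that reduces $G$ to a canonical graph whose own decay factor is $a$ (Lemma~\ref{lem:fixed}).
\end{itemize}

\begin{proposition}\label{prop:basic}
The measure $F$ has the following properties.
\begin{itemize}
\item[(a)] (Anonymity) Isomorphisms of weighted graphs preserve centralities.
\item[(b)] (Conservation) A merge, a collapse, a multiplication, or a swap of edges of equal centrality preserves the total centrality of the edges entering sinks, and that of the edges entering non-sinks.
A pair that fits the graph before such an operation also fits it afterwards.
\item[(c)] (Division) Divide a chain of weight $x$ into chains of weights $\theta_jx$, where $\theta_j\ge0$ and $\sum_j\theta_j=1$.
Then the centralities on the $j$-th chain are $\theta_j$ times the original ones, and the other centralities do not change.
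In particular, $F$ vanishes on chains of weight zero, and the same pairs fit the graph before and after a division.
\item[(d)] (Comparison) If two chains in one graph have the same number of edges, weights $x,x'$, and last edges of centralities $y,y'$, then $yx'=y'x$.
\end{itemize}
\end{proposition}

\begin{proof}
For (a), detach the empty set from a node $w$ with weight $0$, and call the new node $u$.
Merging $u$ into $w$ restores $G$.
Merging $w$ into $u$ gives $G$ with $w$ and its outgoing edges renamed.
By Node Redirect, corresponding edges of these two graphs have equal centralities.
Repeating this, we can give all nodes and edges fresh names.
Two isomorphic graphs can be renamed in this way to the same graph, compatibly with the isomorphism.

For (b), parallel edges have equal centralities by (a).
So collapses, multiplications and the swaps in question preserve $\inn_v$ and $\out_v$ at every node.
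A merge adds up these quantities, as well as the weights, for the two out-twins, and preserves them elsewhere.
Each operation also preserves the property that edges with a common start have equal centralities.
Equation~\eqref{eq:fit} is equivalent to this property together with $\out_u=a\cdot\inn_u+c\cdot b(u)$ for all non-sinks $u$.

For (c), edges outside the chain are unaffected by Node Redirect.
Fix a position on the chain.
For $y\in[0,x]$, let $f(y)$ be the centrality at this position on the first chain, after a division into weights $y$ and $x-y$.
By (a) and Node Redirect, a chain of weight $y$ in any division has the value $f(y)$, since we can merge the other chains.
Dividing into weights $y$, $y'$, $x-y-y'$ and merging the first two chains gives $f(y+y')=f(y)+f(y')$ whenever $y+y'\le x$.
As $f$ is non-negative, Cauchy's argument gives $f(\theta x)=\theta f(x)$ for $\theta\in[0,1]$.
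The original centrality is $f(x)+f(0)=f(x)$.

For (d), by (c) and symmetry we may assume that the chains are distinct and $x,x',y'>0$.
For a small $\varepsilon>0$, divide off a chain of weight $\varepsilon x$ from the first chain, and a chain of weight $\varepsilon x'y/y'<x'$ from the second.
Both new chains have last edges of centrality $\varepsilon y$, so we swap these edges.
The first new chain is now parallel to the remainder of the second original chain.
Two parallel chains form a division of their merge, so (c) gives $y/x=y'/x'$.
\end{proof}

We call $H$ a \emph{chain graph} if every non-terminal lies on a chain that ends at a terminal, and every trap has weight zero and is the end of some chain.
The \emph{chains of $H$} are those that end at terminals.
A chain that ends at a trap can be \emph{lengthened} by detaching its last edge from the trap with weight $0$.
The inverse operation is a merge.

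\begin{lemma}\label{lem:trap}
Let $H$ be a chain graph, and let $C$ be the connected component of a trap $z$, if there is one.
\begin{itemize}
\item[(a)] (Halving) If $C$ is replaced by two disjoint copies with halved weights, then the centralities in each copy are half of those in $C$, and the other centralities do not change.
\item[(b)] If the first edge of a chain has centrality zero, then so do all its edges.
If this holds for all chains that end at $z$, then the loop at $z$ also has centrality zero.
\end{itemize}
\end{lemma}

\begin{proof}
Let $L$ be the centrality of the loop at $z$.
For (a), divide every chain in $C$ into two equal parts and multiply the loop into two loops.
Then split $z$ into nodes $z_1,z_2$ of weight zero.
Each of them receives one part of every chain and has one edge to $z_1$ and one edge to $z_2$.
By Node Redirect, the chain edges keep their centralities, and the four edges among $z_1,z_2$ have total centrality $L$.
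An automorphism exchanges $z_1$ and $z_2$, so the edges $(z_1,z_2)$ and $(z_2,z_1)$ have equal centralities.
Swap them, and collapse the two loops at each $z_i$.
This is the required graph.
Its two new loops have total centrality $L$, and they are equal by Anonymity.

For (b), divide off a parallel chain of weight zero and swap the two first edges.
The later edges of the original chain now lie on a chain of weight zero, so they have centrality zero.

Next, suppose that $F$ vanishes on all chains of $C$.
Halve $C$ and then halve one of the copies.
We obtain copies $C_1$ and $C_2$, among others, whose weights are scaled by $1/2$ and $1/4$ and whose loops have centralities $L/2$ and $L/4$.
Swap the first edges of all corresponding chains of $C_1$ and $C_2$.
No centrality changes.
However, the new graph is isomorphic to the previous one by a map that exchanges the two traps.
Hence $L/2=L/4$, and so $L=0$.
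\end{proof}

Let $I=I(H)$ be the total centrality of the edges that enter non-sinks.

\begin{lemma}\label{lem:chain}
Every chain graph $H$ is fitted by some pair $(a,c)\in\mathbb R^2_{\ge0}$.
Moreover:
\begin{itemize}
\item[(a)] another pair $(a',c')$ fits $H$ if and only if $c'W=cW$ and $a'I=aI$;
\item[(b)] if $cW=0$, then $F(H)=0$;
\item[(c)] if $c>0$ and a chain of positive weight ends at a trap, then $a<1$;
\item[(d)] a chain graph obtained from $H$ by merges is fitted by the same pairs as $H$.
\end{itemize}
\end{lemma}

\begin{proof}
To find a fitting pair, we may first lengthen all chains that end at traps, because merges preserve fitting.
So assume that these chains have at least two edges.
By Comparison, there is $c\ge0$ such that every source edge has centrality $c$ times its weight.
If $cW=0$, then $F(H)=0$ by Lemma~\ref{lem:trap}b, and $(0,0)$ fits.
Otherwise, Comparison gives $a\ge0$ such that the second edge of every chain of weight $x$ has centrality $acx$.
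We take $a=0$ if no chain of positive weight has a second edge.

It remains to show that $\out_v=a\cdot\inn_v$ for every non-sink $v$ with an incoming edge.
Such a node has weight zero and out-degree one.
If $v$ lies on a chain of weight zero, or is a trap all of whose chains have weight zero, then both sides vanish.

In the other cases we construct a graph with a copy $v'$ of $v$ such that $(\inn_{v'},\out_{v'})=\theta\cdot(\inn_v,\out_v)$ for some $\theta>0$.
The graph will also contain a two-edge chain $Q$ of weight $x>0$ that is not incident with $v'$, has centralities $cx$ and $acx$, and satisfies $\inn_{v'}<cx$.
If $v$ is not a trap, divide its chain in proportions $\theta$ and $1-\theta$ for a small $\theta$.
Take $v'$ in the first part, and let $Q$ be the first two edges of the second part.
If $v$ is a trap, halve its component, and then repeatedly halve a smallest copy, leaving one of the first two copies intact.
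Take $v'$ in a sufficiently small copy and $Q$ in the intact one.

For every edge $g$ entering $v'$, including a possible loop, divide off from $Q$ a chain of weight $F_g/c$, and swap its first edge with $g$.
A part of $Q$ of positive weight remains.
All edges entering $v'$ are now source edges, and we merge their starts.
The outgoing edge of $v'$ has become the second edge of a chain of weight $\inn_{v'}/c$.
Comparison with the remainder of $Q$ gives $\out_{v'}=a\cdot\inn_{v'}$, as required.

For (a), every non-sink of $H$ has either no incoming edges or weight zero.
Summing~\eqref{eq:fit} over the nodes with no incoming edges, and separately over the others, shows that $F(H)$ determines $cW$ and $aI$.
Conversely, $c$ plays no role in~\eqref{eq:fit} if $W=0$, and $a$ plays no role if $I=0$.
Part (b) follows from Lemma~\ref{lem:trap}b.
In (c), suppose that $a\ge1$.
Then the chains that end at the trap bring a total centrality $y>0$, and the loop satisfies $L=a(y+L)>L$, which is impossible.
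For (d), merges preserve $W$ and $I$, and a pair that fits $H$ fits both graphs, so (a) applies.
\end{proof}

Let $T(y)$ be the graph that consists of a trap of weight zero and a source edge of weight $y$ that ends at it.
For a fixed type and $t\in[0,1]$, the \emph{canonical graph} $K_t$ consists of:
\begin{itemize}
\item one sink of weight $S$, if the type has sinks;
\item a source edge of weight $tW$ into this sink, if the type has edges entering sinks;
\item a component $T((1-t)W)$, if the type has edges entering non-sinks.
\end{itemize}
For a mixed type we use every $t\in[0,1]$.
For any other type, $\Phi_a(G)$ has a single value, $0$ or $1$, for all $a$ and all graphs $G$ of this type, and we use only this value of $t$.

\begin{lemma}\label{lem:normal}
Let $a\in[0,1)$ and $c\ge0$.
The pair $(a,c)$ fits a chain graph $H$ if and only if it fits the canonical graph $K_t$ of the same type with $t=\Phi_a(H)$.
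\end{lemma}

\begin{proof}
We transform $H$ into $K_t$ by steps that preserve fitting of $(a,c)$ in both directions.
Divisions, and merges between chain graphs, have this property by Division and Lemma~\ref{lem:chain}d.
So does a swap of two edges with equal $\PR^a$.
Indeed, these edges have equal $\PR^a$ after the swap as well, and $F=c\cdot\PR^a$ on any graph fitted by $(a,c)$.
All these steps preserve $\Phi_a$, by Conservation applied to the measure $\PR^a$.

Consider a chain $e_0,\dots,e_k$ of weight $x$ with $k\ge1$.
Divide the source edge $e_0$ into source edges of weights $(1-a)x$ and $ax$, and swap the latter with $e_1$.
Both swapped edges have $\PR^a$ equal to $ax$.
The edge $e_1$ becomes a loop.
Thus the chain is replaced by a component $T((1-a)x)$ and a chain of weight $ax$ that has one edge fewer and the same end.
We call this \emph{curling}.

Curl until every chain has a single edge.
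Then merge all sinks, and all parallel source edges.
It remains to combine the components $T(y_1),\dots,T(y_m)$ into one.
We claim that
\begin{equation}\label{eq:traps}
T(y)\ \longleftrightarrow\ T(y-\eta)+T(\eta)\qquad\text{for }0\le\eta\le(1-a)y
\end{equation}
can be performed by our steps.
Indeed, divide off a source edge of weight $\eta/(1-a)$, lengthen it, curl it, and merge the two source edges that end at the old trap.

Now take two components with $y_1\le y_2$.
Using~\eqref{eq:traps} twice, we can move weight $(1-a)y_1$ from the first to the second.
This replaces $y_1$ by $ay_1$ and keeps the sum $y_1+y_2$.
After finitely many repetitions we have $y_1\le(1-a)(y_1+y_2)$, and~\eqref{eq:traps} combines the two components.
In the end we obtain a canonical graph.
Its index is $t$, since the type and $\Phi_a$ were preserved.
\end{proof}

\begin{lemma}\label{lem:reduce}
Let $G$ be any graph, $a\in[0,1)$ and $c\ge0$.
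If $(a,c)$ fits the canonical graph $K_t$ of the same type with $t=\Phi_a(G)$, then it fits $G$.
\end{lemma}

\begin{proof}
Call an operation \emph{safe} if it is a split, a collapse, or a swap of edges with equal $\PR^a$.
Divisions and curling consist of safe operations.
If $(a,c)$ fits the result of a safe operation, then it fits the original graph, by Conservation applied to the inverse operation.
Safe operations also preserve the type, $\Phi_a$, and the total $\PR^a$ of the edges entering non-sinks.
By Lemma~\ref{lem:normal}, it therefore suffices to turn $G$ into a chain graph by safe operations.

We will use the following procedure, which we call \emph{straightening}.
Let $v$ have $d\ge1$ outgoing edges, with ends $w_1,\dots,w_d$.
Suppose that either $v$ has no incoming edges, or $b(v)=0$ and its only incoming edge is the last edge of a chain.
Split $v$, together with this chain if there is one, into $d$ copies with equal weights.
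The $d^2$ edges that leave the copies of $v$ have equal $\PR^a$.
For all $i<j$, swap the $j$-th edge of the $i$-th copy with the $i$-th edge of the $j$-th copy.
All edges of the $i$-th copy now end at $w_i$, and we collapse them.
The result is $d$ chains of equal weights that end at $w_1,\dots,w_d$.

If no edge enters a non-sink, then $G$ is acyclic and we go directly to Step~3.

\emph{Step 1: creating a trap.}
Choose an edge $(u,v)$ such that $v$ is not a sink, with $b(u)>0$ if possible.
Detach the empty set from $u$ with weight $b(u)$, and straighten the new node.
One of the resulting source edges ends at $v$.
Detach it from $v$ with weight $0$, and straighten the new node.
This gives a two-edge chain, which we curl.
The graph now has the form $G_1+T(y)$.
If $b(u)$ was positive, then $y>0$.
Otherwise, \eqref{eq:walk} shows that every edge of $G$ entering a non-sink has $\PR^a$ equal to zero, and safe operations keep it so.

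\emph{Step 2: cutting the cycles.}
For $n\ge1$, replace each non-sink $w$ of $G_1$ by copies $w^0,\dots,w^n$, where $w^0$ has weight $b(w)$ and the others have weight zero.
For each edge $(w,w')$ of $G_1$, give $w^j$ an edge to $w'$ if $w'$ is a sink, and to $(w')^{\min(j+1,n)}$ otherwise.
This is a sequence of splits: merging each $w^j$ into $w^n$, for $j=n-1,\dots,0$ in turn, restores $G_1$.

Let $D$ be the set of edges with both endpoints in the last layer.
By~\eqref{eq:walk}, their total $\PR^a$ is at most $Wa^n/(1-a)$, and it is zero if $y=0$.
So we can choose $n$ for which it is at most $y$.
Divide the source edge of $T(y)$ into one source edge of weight $\PR^a_g$ for each $g\in D$, and a remainder.
Swap each $g\in D$ with its source edge.
All edges that leave the last layer now end at terminals, so the loop of the trap is the only cycle.

\emph{Step 3: forming chains.}
Process the non-terminals of the current graph in a topological order.
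When we reach a node $v$, all its predecessors have been replaced by chains, so each edge entering $v$ is the last edge of a chain.
Detach these edges one at a time with weight $0$, and straighten each new node.
Then straighten $v$ itself, which no longer has incoming edges.
In this way $v$ is replaced by chains that end at later nodes or at terminals.
The final graph is a chain graph.
\end{proof}

Fix a type.
Every $K_t$ is fitted by a pair whose first coordinate is less than $1$.
Indeed, let $(a,c)$ be given by Lemma~\ref{lem:chain}.
If $cW=0$, then $(0,0)$ fits.
If $cW>0$ and $t<1$, then $a<1$ by Lemma~\ref{lem:chain}c.
If $t=1$, then $I=0$ by Lemma~\ref{lem:trap}b, so $(0,c)$ fits.
We choose such a pair and denote it by $(\alpha(t),\gamma(t))$.
Lemma~\ref{lem:reduce} now says that
\begin{equation}\label{eq:key}
\Phi_{\alpha(t)}(G)=t\quad\Longrightarrow\quad F(G)=\gamma(t)\cdot\PR^{\alpha(t)}(G).
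\end{equation}
For a type that is not mixed, the premise holds for its single value of $t$ and all its graphs.
This proves Theorem~\ref{thm:main} for such types, with constant parameters.

Suppose that the type is mixed and $\gamma(t)=0$ for some $t$, so that $F(K_t)=0$.
Divide off any weight from one source edge of $K_t$ and weight zero from the other, swap the two new edges, and merge parallel source edges.
In this way we can reach every $K_s$, and Conservation gives $F(K_s)=0$.
By Lemma~\ref{lem:reduce} with the pair $(0,0)$, the measure vanishes on the whole type.

\emph{For the rest of this section, the type is mixed and $\gamma(t)>0$ for all $t$.}
Then every pair that fits a chain graph $H$ of this type has $c>0$.
Otherwise $F(H)=0$, and by Lemma~\ref{lem:normal} the pair $(0,0)$ would fit some $K_t$.

Let $\Delta_n$ be the set of distributions on $\{0,\dots,n\}\cup\{\infty\}$.
For $\mu\in\Delta_n$, let $H_n(\mu)$ consist of a sink of weight $S$, a chain with $k+1$ edges and weight $\mu_kW$ ending at this sink for each $k=0,\dots,n$, and a component $T(\mu_\infty W)$.
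It is a chain graph of our type with exit distribution $\mu$.
If $\mu_0<1$, then $I>0$, so exactly one pair fits $H_n(\mu)$.
We denote its first coordinate by $a_n(\mu)$.
For the same reason, exactly one pair fits $K_t$ when $t<1$.

\begin{lemma}\label{lem:less}
Let $n\ge2$ satisfy $\alpha(1/2)^n<1/2$, and let $\mu\in\Delta_n$.
If $\mu_\infty>0$, or $\mu_k>0$ for some $1\le k<n$, then $a_n(\mu)<1$.
\end{lemma}

\begin{proof}
The case $\mu_\infty>0$ follows from Lemma~\ref{lem:chain}c.
Let $\Delta$ be the set of distributions on $\{0,\dots,n\}$, and let $\Delta^\circ$ consist of those whose $n+1$ coordinates are all positive.
For $a\ge0$ and $1\le k<n$, put
\[
\nu^a_k=a\delta_{k-1}-(1+a)\delta_k+\delta_{k+1}.
\]

\emph{Step 1: if $\mu$ and $\mu+x\nu^a_k$ lie in $\Delta$, then $(a,c)$ fits $H_n(\mu)$ if and only if it fits $H_n(\mu+x\nu_k^a)$.}
We may assume that $x\ge0$.
In $H_n(\mu)$, divide off two chains of weights $xW$ and $axW$ from the chain with $k+1$ edges.
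If $(a,c)$ fits, then the second edge of the former and the first edge of the latter both have centrality $caxW$.
Swapping them gives a chain with $k+2$ edges and weight $xW$, and a chain with $k$ edges and weight $axW$.
Merging parallel chains yields $H_n(\mu+x\nu^a_k)$.
The same steps work in reverse.

\emph{Step 2: $a_n$ is constant on certain hyperplane sections.}
Let $[k]_a=1+a+\dots+a^{k-1}$, with $[0]_a=0$, and let $\lambda_a(\mu)=\sum_k\mu_k[k]_a$.
A direct computation gives
\begin{equation}\label{eq:lambda}
\lambda_{a'}(\nu^a_k)=(a')^{k-1}(a'-a).
\end{equation}
The $n-1$ vectors $\nu_k^a$ are linearly independent.
Hence they span the space of vectors with coordinate sum zero and $\lambda_a=0$, which has dimension $n-1$.
For $\mu\in\Delta^\circ$ and $a=a_n(\mu)$, define
\[
\Sigma(\mu)=\{\mu'\in\Delta^\circ:\lambda_a(\mu')=\lambda_a(\mu)\}.
\]
Any point of $\Sigma(\mu)$ is connected to all nearby points of $\Sigma(\mu)$ by short moves along the vectors $\nu^a_k$.
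By Step~1, the property of being fitted by the pair of $H_n(\mu)$ is therefore locally constant on $\Sigma(\mu)$.
As this set is convex, $a_n=a$ on all of it.

\emph{Step 3: $a_n$ is continuous on $\Delta^\circ$.}
Fix $\mu\in\Delta^\circ$, and let $a=a_n(\mu)$ and $\nu=\sum_k\nu_k^a$.
Choose $\varepsilon>0$ with $\mu\pm\varepsilon\nu\in\Delta^\circ$.
Let $\mu'\in\Delta^\circ$ have $a'=a_n(\mu')\ne a$.
The segment with endpoints $\mu\pm\varepsilon\nu$ lies in $\Sigma(\mu)$, so it misses $\Sigma(\mu')$.
By~\eqref{eq:lambda},
\[
\varepsilon\,|a'-a|\,[n-1]_{a'}=\varepsilon\,|\lambda_{a'}(\nu)|<|\lambda_{a'}(\mu'-\mu)|\le\|\mu'-\mu\|_1\,(1+a')\,[n-1]_{a'} .
\]
Hence $|a'-a|/(1+a')<\|\mu'-\mu\|_1/\varepsilon$, so $a'\to a$ as $\mu'\to\mu$.

\emph{Step 4: $a_n\ne1$ on $\Delta^\circ$.}
Suppose that $(1,c)$ fits $H_n(\mu)$.
Divide the two-edge chain into two chains of distinct positive weights $x$ and $x'$.
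On each of them the two edges have equal centralities, so we swap them.
Each swap turns the middle node into a separate component, consisting of a node of weight zero with a loop.
These two loops have centralities $cx\ne cx'$, which contradicts Anonymity.

\emph{Step 5: conclusion.}
Since $\alpha(1/2)^n<1/2$, some $\mu^*\in\Delta^\circ$ satisfies $\Phi_{\alpha(1/2)}(\mu^*)=1/2$.
By~\eqref{eq:key}, $a_n(\mu^*)=\alpha(1/2)<1$.
Steps~3 and~4 then give $a_n<1$ on the connected set $\Delta^\circ$.

Finally, suppose that $\mu\in\Delta$ has $\mu_k>0$ for some $1\le k<n$, and that $a=a_n(\mu)\ge1$.
A short move along $\nu^a_k$ makes coordinates $k-1$ and $k+1$ positive and keeps all positive coordinates positive.
Repeating such moves, we reach $\Delta^\circ$ without changing $a_n$, which is a contradiction.
\end{proof}

\begin{lemma}\label{lem:fixed}
For every distribution $p$, the equation $\Phi_{\alpha(t)}(p)=t$ has a solution $t\in[0,1]$.
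If $p$ has finite support, the solution is unique.
\end{lemma}

\begin{proof}
If $p_0=1$, the only solution is $t=1$.
Assume that $p_0<1$.
Then $\Phi_a(p)<1$ for all $a<1$, so $t=1$ is not a solution.

First let $n$ and $\mu\in\Delta_n$ satisfy the assumptions of Lemma~\ref{lem:less}.
Let $(a,c)$ fit $H_n(\mu)$, so that $a<1$, and put $\tau=\tau(\mu)=\Phi_a(\mu)<1$.
By Lemma~\ref{lem:normal}, $(a,c)$ fits $K_\tau$, and hence $a=\alpha(\tau)$.
We claim that
\begin{equation}\label{eq:sign}
\sgn\bigl(\Phi_{\alpha(s)}(\mu)-s\bigr)=\sgn\bigl(\tau(\mu)-s\bigr)\qquad\text{for all }s\in[0,1).
\end{equation}
This is clear for $s=\tau$, so let $s\ne\tau$.
Put $\kappa=\tau\delta_0+(1-\tau)\delta_\infty$.
Every $\mu'$ on the segment from $\mu$ to $\kappa$ has $\Phi_a(\mu')=\tau<1$, and so $a_n(\mu')=a$ by~\eqref{eq:key}.
If one of these points had $\Phi_{\alpha(s)}(\mu')=s$, then~\eqref{eq:key} would also give $a_n(\mu')=\alpha(s)$, and thus $s=\Phi_a(\mu')=\tau$.
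So the affine function $\mu'\mapsto\Phi_{\alpha(s)}(\mu')-s$ has no zero on the segment.
Its value at $\kappa$ is $\tau-s$, which proves~\eqref{eq:sign}.
If $p$ has finite support, we can take $\mu=p$ and a large $n$, and the lemma follows.

For a general $p$, define $p^{n,-},p^{n,+}\in\Delta_n$ by moving all the mass at finite points $k\ge n$ to $\infty$ and to $n$, respectively.
For all large $n$, both satisfy the assumptions of Lemma~\ref{lem:less}, and we consider only such indices.
For every $a\in[0,1)$,
\begin{equation}\label{eq:sandwich}
\Phi_a(p)-a^n\le\Phi_a(p^{n,-})\le\Phi_a(p)\le\Phi_a(p^{n,+})\le\Phi_a(p)+a^n .
\end{equation}
For $s=\tau(p^{n,-})$ and any index $m$, we get $\Phi_{\alpha(s)}(p^{m,+})\ge\Phi_{\alpha(s)}(p^{n,-})=s$.
By~\eqref{eq:sign}, $\tau(p^{m,+})\ge\tau(p^{n,-})$.
Therefore $t=\sup_n\tau(p^{n,-})$ satisfies $\tau(p^{n,-})\le t\le\tau(p^{n,+})<1$ for every $n$.
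Applying~\eqref{eq:sign} with $s=t$ gives
\[
\Phi_{\alpha(t)}(p^{n,-})\le t\le\Phi_{\alpha(t)}(p^{n,+}).
\]
By~\eqref{eq:sandwich}, both bounds tend to $\Phi_{\alpha(t)}(p)$ as $n\to\infty$.
\end{proof}

Lemma~\ref{lem:fixed}, applied to the exit distribution of $G$, provides the premise of~\eqref{eq:key}.
This completes the proof of Theorem~\ref{thm:main}.

\section{Classification of the Parameters}

We now determine how the two parameters can depend on the graph.
For $r=k+\theta$, where $k\ge0$ is an integer and $\theta\in[0,1)$, let
\[
q_r=(1-\theta)\delta_k+\theta\delta_{k+1}\qquad\text{and}\qquad\pw ar=\Phi_a(q_r)=(1-\theta)a^k+\theta a^{k+1}.
\]
Also let $\pw a\infty=0$.
For $a\in[0,1)$, the function $r\mapsto\pw ar$ is continuous, goes from $1$ to $0$, and decreases strictly as long as it is positive.
Given $\alpha:[0,1]\to[0,1)$, let $r(t)$ be the least $r\in[0,\infty]$ with $\pw{\alpha(t)}r=t$.
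We call $\alpha$ \emph{admissible} if $r:[0,1]\to[0,\infty]$ is continuous and strictly decreasing.

\begin{lemma}\label{lem:adm}
If $\alpha$ is admissible, then $\Phi_{\alpha(t)}(p)=t$ has exactly one solution $t\in[0,1]$ for every distribution $p$.
Conversely, if it has exactly one solution for every $p$ with finite support, then $\alpha$ is admissible.
\end{lemma}

\begin{proof}
Let $0\le a<a'<1$, and let $r$ be least with $\Phi_a(p)=\pw ar$.
We first show that
\begin{equation}\label{eq:jensen}
\Phi_{a'}(p)\le\pw{a'}r .
\end{equation}
For $a=0$ this holds because $r=1-p_0$.
For $a>0$, the points $(a^k,(a')^k)$ and $(0,0)$ lie on the graph of a concave power function.
Their piecewise linear interpolation is concave and maps $\pw ar$ to $\pw{a'}r$, so~\eqref{eq:jensen} is Jensen's inequality.

Let $\alpha$ be admissible.
If $t<s$ are two solutions, then $\alpha(t)<\alpha(s)$, since $\Phi_a(p)$ is non-decreasing in $a$.
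By~\eqref{eq:jensen}, $s\le\pw{\alpha(s)}{r(t)}$.
This gives $r(t)\le r(s)$, a contradiction.

For existence, we may assume that $p_0<1$ and $\Phi_{\alpha(0)}(p)>0$, as otherwise $t=1$ or $t=0$ is a solution.
The function $\alpha$ is continuous on $(0,1)$, because $r(t)$ is continuous and $\pw ar$ is continuous and strictly increasing in $a\in[0,1]$ for $0<r<\infty$.
For $t$ near $1$ we have $r(t)\le1-p_0$, so
\[
\Phi_{\alpha(t)}(p)\le\pw{\alpha(t)}{1-p_0}\le t .
\]
Now let $t>0$ be small.
If $p_0>0$, then $\Phi_{\alpha(t)}(p)\ge p_0>t$.
Otherwise $\alpha(0)>0$, so $r(0)=\infty$, and $p_k>0$ for some finite $k\ge1$.
Then $r(t)\ge2k$, so $t\le\alpha(t)^{2k}$ and $\Phi_{\alpha(t)}(p)\ge p_k\sqrt t>t$.
The intermediate value theorem gives a solution.

For the converse, suppose that $t<s$ and $r(t)\le r(s)$, where $r(s)$ is finite because $s>0$.
The distributions $q_{r(t)}$ and $t\delta_0+(1-t)\delta_\infty$ both have $\Phi_{\alpha(t)}=t$.
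Their values of $\Phi_{\alpha(s)}$ are at least $s$ and less than $s$, respectively.
So some mixture of them has two solutions, which is excluded.
Hence $r$ is strictly decreasing.
Next, for $0\le\rho<r(0)$, let $t$ be the solution for $q_\rho$.
Then $\pw{\alpha(t)}\rho=t$, and $t>0$ because $\rho<r(0)$.
Thus $r(t)=\rho$.
A monotone function from $[0,1]$ onto $[0,r(0)]$ is continuous.
\end{proof}

\begin{theorem}\label{thm:class}
A measure $F$ satisfies the three axioms if and only if, for each type, one of the following holds.
\begin{itemize}
\item[(i)] There are constants $a\in[0,1)$ and $c\ge0$ such that $F(G)=c\cdot\PR^a(G)$ for all graphs $G$ of this type.
\item[(ii)] The type is mixed, and there are an admissible function $\alpha$ and a function $\gamma:[0,1]\to(0,\infty)$ such that, for all graphs $G$ of this type,
\[
F(G)=\gamma(t)\cdot\PR^{\alpha(t)}(G),\quad\text{where $t$ is the unique solution of }\Phi_{\alpha(t)}(G)=t.
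\]
\end{itemize}
\end{theorem}

\begin{proof}
Let $F$ satisfy the three axioms.
In Section~\ref{sec:proof} we obtained (i) for the types that are not mixed, and for the mixed types in which $\gamma$ has a zero.
For the other types, $\alpha$ is admissible by Lemmas~\ref{lem:fixed} and~\ref{lem:adm}, and~\eqref{eq:key} gives (ii).

Conversely, the operations preserve types, so we may check each type separately.
Case (i) is immediate.
In case (ii), merges and collapses preserve $\Phi_a$ for every $a$, and so they preserve $t$.
Two edges of equal centrality have equal $\PR^{\alpha(t)}$, so swapping them preserves $\Phi_{\alpha(t)}$, and by uniqueness it preserves $t$.
In each axiom, the two graphs thus have the same parameters, and the axiom is inherited from Edge PageRank.
\end{proof}

\begin{example}
Every continuous non-increasing $\alpha$ is admissible.
Indeed, $\Phi_{\alpha(t)}(p)-t$ is then continuous and strictly decreasing, non-negative at $0$ and non-positive at $1$.
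Take $\alpha(t)=(1-t)/2$.
A two-edge chain of weight $1$ that ends at a sink has $\Phi_a=a$, so its decay factor is $1/3$.
Now move half of its weight to a new source edge into the same sink.
The type is the same, but $\Phi_a=(1+a)/2$, so $t=3/5$ and the decay factor is $1/5$.
Hence the three axioms allow the decay factor to depend on the shape of a graph.
\end{example}

This freedom disappears when there are no sinks and the weights form a probability vector.

\begin{corollary}\label{cor:sinkless}
Let $F$ be defined on the graphs with no sinks and total weight $1$.
Then $F$ satisfies the three axioms on this class if and only if $F=c\cdot\PR^a$ for constants $a\in[0,1)$ and $c\ge0$.
\end{corollary}

\begin{proof}
These graphs form a single type, which is not mixed.
Extend $F$ by zero to all other types and apply Theorem~\ref{thm:class}.
\end{proof}

\section{Comparison with Other Edge Centralities}

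We first consider a measure that the six axioms exclude.
\emph{Normalized Edge PageRank} with decay factor $a$ equals $\PR^a(G)/\sum_e\PR^a_e(G)$ if $W>0$, and zero otherwise.
To characterize it, we add two axioms.
\begin{itemize}
\item \textbf{Normalization:} If $W(G)>0$, then $\sum_eF_e(G)=1$.
\item \textbf{Tie Locality:} If $F_e(G)=F_f(G)$, then $F_e(G+G')=F_f(G+G')$.
\end{itemize}

\begin{corollary}\label{cor:norm}
A measure satisfies the three axioms, Normalization and Tie Locality if and only if it is Normalized Edge PageRank for a constant decay factor $a\in[0,1)$.
\end{corollary}

\begin{proof}
By Conservation, the operations from the three axioms preserve $\sum_e\PR^a_e$.
So Normalized Edge PageRank satisfies these axioms, and it clearly satisfies the other two.

Conversely, by Theorem~\ref{thm:class} and Normalization, $F(G)$ is Normalized Edge PageRank with a decay factor $a(G)$ that is invariant under splits.
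Its value matters only if $G$ has an edge $e:(u,v)$ such that $b(u)>0$ and $v$ is not a sink.
For such a graph and a small $x>0$, detach from $u$ two nodes $u_1,u_2$ with no incoming edges and with weights $x$ and $a(G)x/\deg^+_v$.
Then detach from $v$, with weight $0$, the copy of $e$ that starts at $u_1$.
Call the new node $v'$ and the resulting graph $G^*$.
An edge leaving $v'$ and an edge leaving $u_2$ have equal $\PR^{a'}$ exactly when $a'=a(G)$.
In particular, they are tied under $F$.
For two such graphs $G_1,G_2$, which we may take to be disjoint, both ties persist in $G_1^*+G_2^*$.
Hence $a(G_1)=a(G_1^*+G_2^*)=a(G_2)$.
\end{proof}

Next we show that Theorem~\ref{thm:main} cannot be improved by omitting a further axiom.
Examples of this kind appear in the independence proof for the node axioms in~\cite{WS23}.

\begin{proposition}\label{prop:tight}
For each of the three axioms, some measure satisfies the other five axioms of~\cite{KWS} and yet, on some graph, is not of the form $c\cdot\PR^a$.
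\end{proposition}

\begin{proof}
For Edge Multiplication, let $F_e=b(u)$ for $e:(u,v)$.
The other five axioms are immediate.
Take a graph with two nodes of weight $1$ that have no incoming edges and have out-degrees $1$ and $2$.
The formula would require both $c=1$ and $c/2=1$.

For Edge Swap, let $F_e=m_0(e)+m_1(e)$.
Node Deletion, Edge Deletion, Edge Multiplication and Node Redirect are linear identities that hold for $\PR^a$ with every $a\in[0,1)$.
So they hold for each coefficient in~\eqref{eq:walk}.
Baseline is clear.
On a three-edge chain of weight $1$, the centralities are $1,1,0$, which is not of the form $c,ca,ca^2$.

For Node Redirect, define $F$ by
\[
\deg^+_u\cdot F_e=b(u)+\tfrac12\min(1,\inn_u)\qquad\text{for every }e:(u,v).
\]
This system defines an $\ell_1$-contraction on non-negative vectors, so it has a unique solution.
The values prescribed by Edge Multiplication and Edge Swap preserve every $\inn_u$ and $\out_u$, so they solve the system of the new graph.
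The edges covered by Edge Deletion form a closed subsystem that the deletion does not change.
Node Deletion and Baseline are clear.
Two two-edge chains of weights $1$ and $2$ in one graph get centralities $(1,\frac12)$ and $(2,\frac12)$, which no single pair $(a,c)$ fits.
\end{proof}

The freedom in the parameters is also unavoidable.
The measures $\PR^{1/(2+W+S)}$, $\PR^{1/(2+W)}$ and $2\cdot\PR^{1/2}$ violate only Node Deletion, only Edge Deletion and only Baseline, respectively.
Hence no proper subset of the six axioms singles out $\PR^a$ with a constant decay factor on all graphs.

\section{Related Work}

The closest result is the theorem of Kucharczuk, W\k{a}s and Skibski~\cite{KWS}, from which we take the model and the three axioms.
We also borrow two techniques from their proof: deriving linearity from Node Redirect through Cauchy's equation, and swapping an edge, in particular a loop, with a source edge of equal centrality.
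Both have precursors in the work of W\k{a}s and Skibski on nodes~\cite{WS23}.
That paper shows that the five node axioms other than Baseline give PageRank up to a constant factor, and Corollary~\ref{cor:local} is an edge analogue of this fact.

A joint axiom system for four feedback centralities of nodes is given in~\cite{WS21}.
More recently, Grossi et al.~\cite{G26} characterized Random Walk Decay on delegation graphs.
Like~\cite{KWS,WS23}, both works assume Locality or axioms that imply it.
Altman and Tennenholtz~\cite{AT} and Palacios-Huerta and Volij~\cite{PV} treat versions of PageRank with no decay factor on strongly connected graphs.

Two further ideas have counterparts in other fields.
Our splits and merges are weighted versions of state splitting and amalgamation in symbolic dynamics~\cite{Wil}.
Case (ii) of Theorem~\ref{thm:class} partitions distributions into hyperplane sections indexed by the solution of an implicit equation.
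This is the geometry of Dekel's betweenness preferences~\cite{Dek}, which suggested the argument for~\eqref{eq:sign}.
We use no theorem from either field.

\section{Conclusions}

We proved that Edge Multiplication, Edge Swap and Node Redirect force an edge centrality measure to be a multiple of Edge PageRank on every graph, with parameters that may depend on the graph.
We described this dependence completely, and showed that none of the three axioms can be dropped.

Our proofs use parallel edges, loops and arbitrary non-negative weights.
It remains open whether a similar statement holds when the axioms are restricted to simple graphs or to uniform weights.
We also do not know whether the deletion axioms play the same limited role in the characterization of node PageRank.

\end{document}
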